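# Sampling Along the Homotopy: The Sharp Complexity of Smooth Primal-Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations randomized coordinate methods need to minimize $f(x)+g(x)+h(Ax)$, including the leading constant. The answer is the total arc length of $n$ parabolas, one for each block. It is attained by a smoothing method whose sampling distribution follows the smoothness parameter. When the blocks come in groups of at least $\nu$ with equal constants, we prove an asymptotic lower bound within a factor $\sqrt{1-1/\nu}$ for all methods with slowly varying sampling. We obtain the corresponding formula for a fixed distribution. Freezing the distribution in the best way costs a factor of at most $5/4$, and this factor is sharp.

## 1 Introduction

We study the complexity of randomized coordinate methods for the convex problem
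$$F^\star=\min_{x\in\mathbb R^p}\{F(x)=f(x)+g(x)+h(Ax)\},\tag{1}$$
where $x$ has $n$ blocks, $f$ is smooth with block constants $L_i$, $g$ is separable, and $h$ is nonsmooth.

Alacaoglu, Tran-Dinh, Fercoq and Cevher [1] obtained the rate $\mathcal O(n/k)$ for (1). Their method, SMART-CD, smooths $h$ with a decreasing parameter $\beta_k$. Along this homotopy the block curvatures $B_i^k=L_i+\|A_i\|^2/\beta_{k+1}$ change their proportions, as $A$ gradually takes over from $f$. SMART-CD adjusts its step sizes accordingly, but computes its sampling distribution only once, from the $B_i^0$. We ask:

*Should the sampling follow the homotopy, and what must any method lose by freezing it?*

The loss turns out to be a constant factor. To find it, we need the complexity of (1) with its leading constant, in the regime where $f$ and $h$ both matter.

The closest lower bounds that we know leave constant gaps. Coordinate methods obeying a span condition are treated in [10, 11] for smooth strongly convex problems, and in [12] for strongly convex problems with equality constraints. Finite sums with proximal oracles are treated in [13], and full-gradient methods for bilinear problems in [14]. The exact results in [15, 16] concern deterministic methods for a single term.

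**Our approach:** The algorithm modifies SMART-CD with known tools: smoothing and homotopy [2, 5, 6], accelerated coordinate steps [3, 4], square-root sampling [7, 8], and a geometric warm-up [9].

The main work is the lower bound. We replace the usual chain of variables by a weighted tree whose paths spell sequences of blocks. We then join several trees by a smoothed maximum with decreasing levels, in the spirit of Drori [16]. Each tree is shared between $f$ and $A$, in proportions dictated by the optimal homotopy. Random rotations, as in [13, 17], remove any span condition.

**Our contributions:**

- We give upper and lower bounds, matching up to the factor $\sqrt{1-1/\nu}$, both for frozen sampling and for sampling that varies slowly and adaptively.
- We show that the worst-case price of freezing is exactly $5/4$. Already with six blocks, our method can beat every method that samples from a fixed distribution.
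- For identical blocks we give a closed form. In particular, the best error after $k\to\infty$ iterations lies between $\sqrt{n(n-1)}\,aRD/k$ and $n\,aRD/k$, up to factors $1+o(1)$. Here $\|A_i\|\le a$, $\|x^\star\|\le R$, and $h$ is $D$-Lipschitz.

**Paper organization:** Section 2 fixes the model. Section 3 presents the algorithm and the bounds. Section 4 determines the price of freezing. The remaining proofs are in the supplementary document.

## 2 Preliminaries

**Notation:** We write $x=\sum_iU_ix_i$, $A_i=AU_i$ and $\nabla_if=U_i^\top\nabla f$. Vector norms are Euclidean, and $\|A_i\|$ is the operator norm. For a distribution $q$ on $[n]$, let $q(I)=\sum_{i\in I}q_i$. The positive constants $L_i,a_i,D$ and the accuracy $\varepsilon>0$ are fixed unless stated otherwise.

**Formal assumptions on the template:** For $R>0$ and $\Delta\ge\varepsilon$, the class $\mathcal P(R,\Delta)$ consists of the problems (1), in any dimensions, that satisfy the following.

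**Assumption 1.** The functions $f,g,h$ are proper, closed and convex, and:

(a) $f$ is differentiable and $\|\nabla_if(x+U_id)-\nabla_if(x)\|\le L_i\|d\|$;

(b) $g(x)=\sum_ig_i(x_i)$;

(c) $h$ is $D$-Lipschitz and $\|A_i\|\le a_i$;

(d) some minimizer satisfies $\|x^\star\|\le R$, and $F(0)-F^\star\le\Delta$.

The lower bounds also use a condition on the constants.

**Assumption 2.** The set $[n]$ is partitioned into groups of at least $\nu\ge2$ blocks. On each group $I$, the pair $(L_i,a_i)$ has a common value $(L_I,a_I)$. We put $\vartheta=1-1/\nu$.

Increasing the constants enlarges the class. Hence groups with nearly equal constants give nearly the same bounds.

**Coordinate methods:** A method knows $g$, $h$ and all constants. At iteration $k$ it chooses a distribution $q^k$ from what it has seen, and receives a fresh index $i_k\sim q^k$. It may then query
$$f(x),\qquad Ax,\qquad \nabla_{i_k}f(x),\qquad A_{i_k}^\top y$$
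at arbitrary, adaptively chosen points. The number of queries may be as large as desired, but must be bounded independently of the dimensions. After $K$ iterations the method outputs any point $x$, whose error is $F(x)-F^\star$. All choices are measurable and may be randomized.

We call the method *$\eta$-slow* if $\|q^{k+1}-q^k\|_1\le\eta$ for all $k$.

**Smoothing:** Following [2], let
$$h_\beta(u)=\max_y\{\langle u,y\rangle-h^*(y)-\tfrac\beta2\|y\|^2\}.$$
Then $h_\beta\le h\le h_\beta+\beta D^2/2$, and $f+h_\beta\circ A$ has block constants $L_i+a_i^2/\beta$.

**Homotopy and sampling:** We parametrize the homotopy as $\beta=\gamma/t$, with $\gamma>0$ fixed and $t$ increasing. Put
$$b_i(t)=\sqrt{L_i/t+a_i^2/\gamma}.$$
A *frozen rule* uses $q(t)\equiv q$, where all $q_i>0$. The *moving rule* uses $q_i(t)=b_i(t)/\sum_jb_j(t)$.

In both cases, let $\phi(t)=\max_ib_i(t)/q_i(t)$. This function is continuous and decreasing, while $t\phi(t)^2$ and $tq_i(t)$ are nondecreasing. With $T_\gamma=(1+\gamma D^2)/(2\varepsilon)$, the *cost* of a rule is $\Theta=\min_{\gamma>0}\int_0^{T_\gamma}\phi$. The frozen and moving costs are therefore
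$$\Theta(q)=\min_{\gamma>0}\int_0^{T_\gamma}\max_i\frac{b_i(t)}{q_i}\,dt,\qquad \Theta^\star=\min_{\gamma>0}\sum_{i=1}^n\int_0^{T_\gamma}b_i(t)\,dt.\tag{2}$$
The last integral is the arc length of the parabola $t\mapsto(2\sqrt{L_it},\,a_it/\sqrt\gamma)$.

## 3 Sharp complexity of smooth primal-dual coordinate descent

### 3.1 The algorithm

Fix a rule and put
$$\rho=\tfrac12\inf_{i,t}q_i(t),\qquad \bar\phi(t)=\max\{\phi(t),1/(\rho t)\}.$$
The number $\rho$ does not depend on $\gamma$. It is positive because $b_i/b_j\ge\min\{\sqrt{L_i/L_j},a_i/a_j\}$.

> **Algorithm 1.** Choose $\gamma,t_0>0$ and set $\bar x^0=\tilde x^0=0$. For $k=0,1,\dots$:
>
> 1. Let $t_{k+1}>t_k$ solve $(t_{k+1}-t_k)\bar\phi(t_{k+1})=1$.
> 2. Set $d_k=t_{k+1}-t_k$, $\tau_k=d_k/t_{k+1}$, $\beta_{k+1}=\gamma/t_{k+1}$, $q^k=q(t_{k+1})$ and $\lambda_i^k=d_k/q_i^k$.
> 3. Set $\hat x^k=(1-\tau_k)\bar x^k+\tau_k\tilde x^k$ and $y^k=\mathrm{prox}_{h^*/\beta_{k+1}}(A\hat x^k/\beta_{k+1})$.
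> 4. Draw $i\sim q^k$. Keep the other blocks of $\tilde x^k$ and set
> $$\tilde x_i^{k+1}=\mathrm{prox}_{\lambda_i^kg_i}\big(\tilde x_i^k-\lambda_i^k(\nabla_if(\hat x^k)+A_i^\top y^k)\big).$$
> 5. Set $\bar x^{k+1}=\hat x^k+(\tau_k/q_i^k)(\tilde x^{k+1}-\tilde x^k)$.

Step 1 has a unique solution because $t\bar\phi(t)$ is continuous, nondecreasing and unbounded. The moving rule samples in proportion to $\sqrt{L_i+a_i^2/\beta_{k+1}}$. The vector $t_k(\bar x^k-\tilde x^k)$ changes in only one block per iteration, so full vector updates can be avoided as in [1, 3, 10].

**Theorem 3.1.** *Take a rule with cost $\Theta$, and let $\gamma$ be $R^2$ times a minimizer in (2). Put $T=(R^2+\gamma D^2)/(2\varepsilon)$ and $t_0=\varepsilon/(\Delta\phi(T))$. On $\mathcal P(R,\Delta)$, Algorithm 1 satisfies $\mathbb E[F(\bar x^K)-F^\star]\le\varepsilon$ whenever*
$$K\ge R\Theta+1+\frac1\rho\log\frac{(R\Theta+1)\Delta}{\varepsilon}.$$
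*The algorithm is $(M/R)$-slow for some $M$ independent of $R$.*

Thus $\Theta$ counts iterations per unit distance to the solution. We compare with lower bounds as $R\to\infty$, a limit in which both $f$ and $h$ contribute at leading order.

### 3.2 Case 1: Lower bound for frozen sampling

**Theorem 3.2.** *Let Assumption 2 hold. Fix $\delta\in(0,1)$ and a positive distribution $q$, and let $\bar q$ be its average over each group. There are $\Delta$ and $R_0$ such that, for $R\ge R_0$, every method with $q^k\equiv q$ and*
$$K\le(1-\delta)\sqrt{1-1/\nu}\;R\,\Theta(\bar q)$$
*iterations has expected error larger than $\varepsilon$ on some problem in $\mathcal P(R,\Delta)$. One can take $g=0$ and $h=D\|\cdot\|$.*

If $q$ is constant on groups, this matches Theorem 3.1 up to the factor $\sqrt{1-1/\nu}$.

### 3.3 Case 2: Lower bound for moving sampling

**Theorem 3.3.** *Let Assumption 2 hold, and fix $\delta\in(0,1)$ and $M>0$. There are $\Delta$ and $R_0$ such that, for $R\ge R_0$, the same conclusion holds for every $(M/R)$-slow method with*
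$$K\le(1-\delta)\sqrt{1-1/\nu}\;R\,\Theta^\star .$$

The method may adapt its distributions to the oracle answers. Since $M$ is arbitrary, they may cross the simplex any fixed number of times during the run.

### 3.4 Special cases

**Identical blocks:** Let $L_i=L$, $a_i=a$ and $\nu=n\ge2$. The moving rule is then uniform.

**Corollary 3.4.** *Let $\theta>0$ solve $\sinh^2\theta-\theta\tanh\theta=a^2D^2/(L\varepsilon)$. Then*
$$\Theta^\star=n\sqrt{\frac{a^2D^2}{\varepsilon^2}+\frac L\varepsilon\,(1+2\theta\coth2\theta)}.\tag{3}$$
*The lower bounds replace the factor $n$ by $\sqrt{n(n-1)}$.*

The term $2\theta\coth2\theta$ grows like $\log(a^2D^2/(L\varepsilon))$, and this interaction between $f$ and $h$ is unavoidable. Suppose a method with uniform sampling guaranteed the error $naRD/k+Cn^2LR^2/k^2$, with $C$ an absolute constant. Theorem 3.2 would give
$$(1-1/n)(\Theta^\star/n)^2\le a^2D^2/\varepsilon^2+2CL/\varepsilon,$$
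which fails for large $\theta$ and $n$.

For fixed $R$ and $\varepsilon\to0$, Theorem 3.1 and (3) give $(1+o(1))\,naRD/\varepsilon$ iterations. This limit needs its own lower bound.

**Theorem 3.5.** *For identical blocks, fix $R,\Delta>0$ and $\delta\in(0,1)$. There is $\eta>0$ such that, for all large $K$, every $\eta$-slow method with $K$ iterations has expected error at least*
$$(1-\delta)\sqrt{n(n-1)}\;\frac{aRD}{K}$$
*on some problem satisfying Assumption 1 with $f=0$.*

*For identical blocks and unrestricted sampling, including cyclic and shuffled orders, this bound and Theorem 3.3 hold with an additional factor $1/2$.*

**Equality constraints:** Suppose that $\min\{f(x)+g(x):Ax=c\}$ has a multiplier of norm at most $D$. Taking $h=D\|\cdot-c\|$ makes $F-F^\star$ the objective residual plus $D$ times the infeasibility. All our hard instances have this form, so the upper and lower bounds apply to this criterion.

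## 4 The price of freezing the distribution

**Theorem 4.1.** *For all constants, $\Theta^\star\le\inf_q\Theta(q)\le\frac54\Theta^\star$. For every $\nu$, the ratio comes arbitrarily close to $\frac54$ with two groups of size $\nu$.*

*Proof.* The first inequality follows from $\sum_ib_i\le\max_ib_i/q_i$.

For the second, take $\gamma$ and $T=T_\gamma$ optimal for $\Theta^\star$, and freeze the moving rule at $t=T/4$. Since $b_i(t)\le b_i(T/4)\max\{1,\sqrt{T/(4t)}\}$, integration gives
$$\Theta(q)\le\tfrac54\sum_iTb_i(T/4).$$
The number $Tb_i(T/4)=\sqrt{4L_iT+a_i^2T^2/\gamma}$ is the chord of the $i$-th parabola, so it is at most the arc length.

For sharpness, let $\varepsilon=\frac12$ and $D=1$, so that $T_\gamma=1+\gamma$. Give the first group $I$ the constant $\nu^2L_I=8/5$, and the second group $I'$ the constant $\nu^2a_{I'}^2=27/5$. Let $a_I$ and $L_{I'}$ tend to zero. The choice $\gamma=3/5$ gives $\Theta^\star\le8+o(1)$.

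For any $q$ and $\gamma$, bound the maximum in (2) from below using $I$ on $[0,2/5]$ and $I'$ afterwards. The integral is at least
$$\frac{8/5}{q(I)}+\frac{\sqrt{27/5}\,(3/5+\gamma)}{q(I')\sqrt\gamma}\ \ge\ \frac{8/5}{q(I)}+\frac{18/5}{q(I')}\ \ge\ \Big(\sqrt{8/5}+\sqrt{18/5}\Big)^2=10.\qquad\square$$

By Theorem 3.2, this loss affects every method with frozen sampling. Since $10\sqrt{2/3}>8$, the separation already appears for $\nu=3$.

## 5 Conclusions

With a suitable schedule, the combination of smoothing, acceleration and homotopy in [1] is optimal, including its constant, when the groups are large and the sampling varies slowly. The square-root rule of [7, 8] should be applied to the current curvatures. If the distribution must be frozen, computing it at $t=T/4$ loses at most 25%.

Our lower bounds are asymptotic and use blocks of very large dimension. They leave the factor $\sqrt{1-1/\nu}$ for small groups. We do not know whether rapidly changing rules can gain any of the factor two left open by Theorem 3.5.

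---

# Supplementary document

## A Key lemmas

### A.1 The optimal homotopy

**Lemma A.1.** *For either rule, the minimum in (2) is attained. At a minimizer, $T=T_\gamma$ satisfies $\phi(T)=\varepsilon\Theta$.*

*Proof.* Write $\phi_\gamma$ to show the dependence on $\gamma$. Since $\phi_\gamma(t)=\gamma^{-1/2}\phi_1(t/\gamma)$, the quantity to be minimized is $J(\gamma)=\sqrt\gamma\int_0^{T_\gamma/\gamma}\phi_1$. It is at least $a_1T_\gamma/\sqrt\gamma$, which diverges as $\gamma\to0$ and as $\gamma\to\infty$. Differentiation gives $2\gamma J'(\gamma)=J(\gamma)-\phi_\gamma(T_\gamma)/\varepsilon$. $\square$

The next lemma supplies the parameters of the hard instance. Stage $s$ will have depth proportional to $l_s$, lower the level of $f$ by about $u_s$, and use a part $v_s$ of the budget $D^2$.

**Lemma A.2.** *Let Assumption 2 hold. Take the moving rule or a frozen rule that is constant on groups, and let $\delta,\delta'\in(0,1)$. There are stages $s=1,\dots,r$, with groups $I_s$ and numbers $l_s,u_s,v_s>0$, such that*
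$$\sum_sv_s\le D^2,\qquad \sum_s\frac{l_s^2C_s^2}{(\sqrt{2L_{I_s}u_s}+a_{I_s}\sqrt{v_s})^2}\le1+\delta,\qquad\text{where } C_s=\varepsilon+\sum_{j\ge s}u_j.\tag{4}$$
*The stages form consecutive rounds. Each round has a weight $\Phi\le\delta'$, and these weights total at least $(1-\delta)\Theta$. Moreover:*

*(a) for a frozen rule, a round has one stage, and $|I_s|l_s/q(I_s)=\Phi$;*

*(b) for the moving rule, a round has one stage per group, and the sums over that round satisfy $\sum|I_s|l_s\le\Phi\le(\sum\sqrt{|I_s|l_s})^2$.*

*Proof.* Take $\gamma,T$ from Lemma A.1, and write $b_I$ for the common value of $b_i$ on $I$. We define shares $\chi_I(t)\ge0$ with sum one.

For the moving rule, let $\chi_I=|I|b_I/\phi$. For a frozen rule, give share one to a group attaining the maximum in $\phi$. Finitely many switches suffice, because each $b_I^2$ is affine in $1/t$. In both cases, away from the switches,
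$$\frac{\phi'}{\phi}=\sum_I\chi_I\frac{b_I'}{b_I}=-\sum_I\chi_I\frac{L_I}{2t^2b_I^2}.\tag{5}$$

Discard an initial part of $(0,T]$ on which $\int\phi\le\delta\Theta$. Cut the rest into intervals $[t',t'']$ without interior switches, with $t''\le(1+\delta)t'$ and $\Phi:=\int_{t'}^{t''}\phi\le\delta'$. These intervals, in increasing order, are the rounds. In each round, create a stage for every group $I$ with positive share, and set
$$l_s=\int\chi_Ib_I,\qquad u_s=\frac1\Theta\int\frac{\chi_I\phi L_I}{2t^2b_I^2},\qquad v_s=\frac1\Theta\int\frac{\chi_I\phi\,a_I^2}{\gamma^2b_I^2}.$$
Integrals without limits are over $[t',t'']$.

By (5), integration by parts and Lemma A.1,
$$\sum_sv_s\le\frac1{\gamma\Theta}\int_0^T(\phi+2t\phi')=\frac{2T\phi(T)-\Theta}{\gamma\Theta}=D^2.$$
Also by (5), the $u_s$ of a round sum to $(\phi(t')-\phi(t''))/\Theta$. Since $\varepsilon=\phi(T)/\Theta$, we get $C_s\le\phi(t')/\Theta$. Two applications of Cauchy–Schwarz give
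$$\big(\sqrt{2L_Iu_s}+a_I\sqrt{v_s}\big)\Big(\Theta\int\frac{\chi_I}\phi\Big)^{1/2}\ge\int\chi_I\Big(\frac{L_I}{tb_I}+\frac{a_I^2}{\gamma b_I}\Big)=l_s.$$
On the round, $\phi(t')^2\le(1+\delta)\phi(t)^2$. The $s$-th term of the second sum in (4) is therefore at most $(1+\delta)\Theta^{-1}\int\chi_I\phi$. Summing proves (4).

Part (a) is immediate. For (b), we have $|I|l_s=\int\chi_I^2\phi$, which lies between $(\int\chi_I\phi)^2/\Phi$ and $\int\chi_I\phi$. $\square$

### A.2 The tree

Fix a group $I$ and a depth $\ell\ge2$. The nodes of the tree are the words over $I$ of length at most $\ell$ in which consecutive letters differ. The root is the empty word $\emptyset$. The parent $w^-$ of $w$ is obtained by deleting its last letter.

Give the root weight $\pi_\emptyset=1$, and divide the weight of each node equally among its children. We use the inner product $\langle z,z'\rangle=\sum_w\pi_wz_wz'_w$, which becomes Euclidean after rescaling the coordinates. The indicator $\mathbf 1_j$ of level $j$ has norm one. Products of vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

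A primal vector $\xi$ has one entry for each nonempty word. That entry belongs to the block named by the last letter of the word. Define
$$(B\xi)_w=\xi_w-(\text{mean of }\xi\text{ over the children of }w),$$
where $\xi_\emptyset=0$ and the mean is zero at a leaf.

A *subtree* $S$ is a set of words that contains $\emptyset$ and is closed under taking parents. Put $\partial S=\{w\notin S:w^-\in S\}$ and $\mathrm{leak}(S)=\langle\mathbf 1_\ell,\mathbf 1_S\rangle$. Direct computation gives
$$(B^*z)_w=z_w-z_{w^-},\qquad B\mathbf 1=\mathbf 1_\ell-\mathbf 1_0,\qquad B^*\mathbf 1_S=-\mathbf 1_{\partial S}.\tag{6}$$

A *window* is a set of consecutive iterations. For $k$ in a window, let $S_k$ be the subtree of words that are subsequences of the indices drawn in that window up to iteration $k$.

**Lemma A.3.** *(a) Each block of $B$ satisfies $\|B_i\|^2\le1/\vartheta$.*

*(b) If $\xi$ and $z$ are supported on a subtree $S$, then $B\xi$ is supported on $S$, and $B^*z$ on $S\cup\partial S$.*

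*(c) No word of $\partial S_k$ ends in $i_k$.*

*Proof.* By Cauchy–Schwarz,
$$\pi_w(z_w-z_{w^-})^2\le(1+\pi_w/\pi_{w^-})(\pi_wz_w^2+\pi_{w^-}z_{w^-}^2),$$
and $1+\pi_w/\pi_{w^-}\le1/\vartheta$. The pairs $\{w^-,w\}$ with $w$ ending in $i$ are disjoint, so summing over them proves (a). Part (b) follows from the formulas for $B$ and $B^*$.

For (c), suppose $w$ ends in $i_k$ and $w^-\in S_k$. Since $w^-$ does not end in $i_k$, it is a subsequence of the indices before iteration $k$. Hence $w\in S_k$. $\square$

**Lemma A.4.** *Fix $\delta\in(0,1)$ and $\sigma_0>0$. There is $\eta>0$ with the following property. Consider a window of length at most $(1-\delta)\ell/\sigma$, where $\sigma\ge\sigma_0$. Its start and $\sigma$ may depend on the past. Suppose that either*

*(a) the method is $\eta$-slow and $q^k(I)\le\sigma|I|$ throughout the window, or*

*(b) $\sigma=2/|I|$.*

*Then the final subtree satisfies $\mathbb E\,\mathrm{leak}(S)\le e^{-\Omega(\ell)}$ for large $\ell$, with constants depending only on $n,\delta,\sigma_0$.*

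*Proof.* Draw an infinite word independently of the run. Its first letter is uniform on $I$, and each later letter is uniform among those different from its predecessor. Match this word greedily against the indices of the window. Its prefix of length $\ell$ has law $\pi$, so $\mathbb E\,\mathrm{leak}(S)$ is the probability of at least $\ell$ matches.

(a) Reveal each letter only when it becomes the awaited one. First consider $\bar k$ independent draws from a fixed $q$, starting from any awaited letter. Let $Y_j$ count the matches of letter $j$, let $Y=\sum_jY_j$, and let $T_j$ count the draws during which $j$ is awaited. Then $\mathbb EY_j=q_j\mathbb ET_j$.

The number of times that $j$ becomes awaited after a match is at most $Y_j+1$, and has mean $(\mathbb EY-\mathbb EY_j)/(|I|-1)$. Hence $\mathbb EY_j\ge\mathbb EY/|I|-1$. Cauchy–Schwarz gives $\sum_j\sqrt{\mathbb EY_j}\le\sqrt{q(I)\bar k}$, and so
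$$\mathbb EY\le\bar k\,q(I)/|I|+|I|.$$

For an $\eta$-slow method, the conditional law of the next $\bar k$ indices is within total variation $\bar k^2\eta$ of independent draws from the current distribution. Choose $\bar k\ge(n+1)/(\delta\sigma_0)$ and $\eta=\bar k^{-3}$. The conditional mean number of matches in any $\bar k$ consecutive iterations of the window is then at most $(1+\delta)\sigma\bar k$.

Cut the window into pieces of this length. Their conditional means total at most $(1-\delta^2)\ell$, and a last incomplete piece contributes at most $\bar k$ matches. The Azuma–Hoeffding inequality finishes this case.

(b) Condition on the indices. After a match, order the other $|I|-1$ letters by their next occurrence, placing absent letters last. The next waiting time is at least the rank of the next letter. These ranks are independent and uniform on $\{1,\dots,|I|-1\}$, with mean $|I|/2$. Apply Hoeffding's inequality to $\ell-1$ of them. $\square$

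We next place a smooth function on the tree. Let $\mu,\kappa,\Lambda>0$ and $\delta\in(0,1)$. Put $\omega=\mu\mathbf 1+\kappa(\mathbf 1_0+\mathbf 1_\ell)$, and define
$$\mathcal Z=\{z:\ z_\emptyset=1,\ \ 0\le z_w\le z_{w^-},\ \ \langle\mathbf 1_\ell,z\rangle\le\delta\},$$
$$V(\xi)=\max_{z\in\mathcal Z}\Big\{\langle\omega z,B\xi-\ell^{-1}\mathbf 1\rangle-\frac{\|\omega z\|^2}{2\Lambda}\Big\},\qquad H(\xi)=\kappa\langle\mathbf 1_\ell-\mathbf 1_1,\xi\rangle.$$

**Lemma A.5.** *Let $S$ be a subtree.*

*(a) $V$ is convex and $(\mu+2\kappa)$-Lipschitz. Its gradient has block constants at most $\Lambda/\vartheta$.*

*(b) For $t\ge0$, we have $V(t\mathbf 1)\le-(1-\delta)(\mu+\kappa)t$.*

*(c) If $\xi$ is supported on $S$ and $\mathrm{leak}(S)\le\delta$, then*
$$V(\xi)\ge H(\xi)-\frac{\ell\mu^2}{2\Lambda}-\frac{(\mu+\kappa)^2}{\Lambda}-2(\mu+\kappa).$$

*(d) If $|\xi_w|\le1/(2\ell)$ outside $S$, then $\nabla V(\xi)$ is supported on $S\cup\partial S$.*

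*Proof.* The objective is $1/\Lambda$-strongly concave in $\omega z$. Thus $V$ is a convex $\Lambda$-smooth function of $B\xi$, and Lemma A.3(a) gives the block constants. The gradient is $B^*(\omega z)$ at the maximizer. For every $z\in\mathcal Z$,
$$B^*(\omega z)=\mu B^*z+\kappa(z\mathbf 1_\ell-\mathbf 1_1).\tag{7}$$
The entries of $B^*z$ lie in $[-1,0]$, so $\|B^*z\|^2\le-\langle z,B\mathbf 1\rangle\le1$. This proves (a).

Part (b) follows from $\langle\omega z,B\mathbf 1\rangle\le-(1-\delta)(\mu+\kappa)$.

For (c), take $z=\mathbf 1_S$. By (6) and (7), $\langle\omega z,B\xi\rangle=H(\xi)$. Also $\|\omega\|^2\le\ell\mu^2+2(\mu+\kappa)^2$ and $\langle\omega,\mathbf 1\rangle\le2\ell(\mu+\kappa)$.

In (d), we have $(B\xi)_w\le1/\ell$ outside $S$. Replacing $z$ by $z\mathbf 1_S\in\mathcal Z$ therefore strictly increases the objective unless $z$ is already supported on $S$. Now apply Lemma A.3(b). $\square$

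### A.3 Arbitrary queries

Let $A\in\mathbb R^{m\times p}$ and $c\in\mathbb R^m$, and let $\mathsf e$ be the first unit vector of $\mathbb R^N$. A *model problem* has a matrix variable $X\in\mathbb R^{p\times N}$, with blocks $X_i=U_i^\top X$ and the Frobenius norm. Its linear map is $X\mapsto AX$, and $h(Y)=D\|Y-c\mathsf e^\top\|$. Each $g_i$ depends only on $\|X_i\|$.

We present this problem to the method after independent, uniformly random orthogonal changes of basis in the $n$ block spaces and in $\mathbb R^{m\times N}$. These preserve Assumption 1.

**Lemma A.6.** *Fix $\zeta>0$ and a method making at most $Q$ queries. The following holds with probability at least $1-(Q+1)(p+m)/(N\zeta^2)$. Suppose that $E^0\subseteq\dots\subseteq E^{K-1}$ are coordinate subspaces of $\mathbb R^p$ such that, for each $k$ and $i=i_k$:*

*(i) $U_iA_i^\top(AE^k+\mathbb Rc)\subseteq E^k$;*

*(ii) $\mathrm{dist}(X\mathsf e,E^k)\le\zeta\|X\|$ implies $U_i\nabla_if(X)\in E^k\mathsf e^\top+\mathbb R\,U_iX_i$.*

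*Then the output, in model coordinates, satisfies $\mathrm{dist}(X\mathsf e,E^{K-1})\le\zeta\|X\|$.*

*Proof.* Treat the rotated vector $c\mathsf e^\top$, which determines $h$, as an initial answer. Treat the output as a last query. Reveal each rotation only on the span of the vectors submitted or received so far. By induction, conditionally on everything revealed, the rotations are independent and uniform among their possible extensions.

A new query direction is therefore mapped to a uniform unit vector orthogonal to the images already revealed. We can generate this vector by projecting and normalizing a fresh standard Gaussian matrix. The answer in model coordinates is then determined, and we reveal its preimage. Consequently, in each of the $n+1$ spaces, every query in model coordinates is a combination of earlier answers and at most $Q+1$ Gaussian matrices.

Draw these matrices in advance, and let $Z\subseteq\mathbb R^N$ be the span of all their rows. By rotation invariance, the orthogonal projection $\Pi_Z$ satisfies $\mathbb E\|\Pi_Z\mathsf e\|^2\le(Q+1)(p+m)/N$. Hence $\|\Pi_Z\mathsf e\|\le\zeta$ with the stated probability. Assume this event, and put
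$$\mathcal V^k=\{v\mathsf e^\top+Y:\ v\in E^k,\ \text{all rows of }Y\text{ lie in }Z\}.$$
Define $\mathcal W^k\subseteq\mathbb R^{m\times N}$ in the same way from $AE^k+\mathbb Rc$.

If $X\in\mathcal V^k$, its rows outside the coordinates of $E^k$ lie in $Z$. Thus $\mathrm{dist}(X\mathsf e,E^k)\le\zeta\|X\|$. The space $\mathcal V^k$ is also the direct sum of its blocks. By (i) and (ii), queries in $\mathcal V^k$ or $\mathcal W^k$ have their vector answers in these spaces. Induction over the queries places the output in $\mathcal V^{K-1}$. $\square$

## B Convergence analysis of Algorithm 1

### B.1 The proof of Theorem 3.1

We first handle $g$ by the convex-combination argument of [3, 4]. We have $\lambda_i^k=\lambda_i(t_{k+1})$, where $\lambda_i(t)=1/(q_i(t)\bar\phi(t))$. The function $\lambda_i(t)/t^2$ is nonincreasing, and $\lambda_i(t)\le t/2$. Therefore
$$\lambda_i(t_k)\ge(1-\tau_k)^2\lambda_i^k\ge\lambda_i^k-d_k.$$
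With $\lambda_i^{-1}=t_0$, this gives $\lambda_i^{k-1}+d_k-\lambda_i^k\ge0$ for all $k\ge0$. Steps 3 and 5 yield, by induction,
$$t_k\bar x_i^k=\sum_{j<k}(\lambda_i^{j-1}+d_j-\lambda_i^j)\tilde x_i^j+\lambda_i^{k-1}\tilde x_i^k.$$
The coefficients are nonnegative and sum to $t_k$. Let $\Gamma_k$ be the same combination of the values $g_i(\tilde x_i^j)$, summed over $i$. Then $\Gamma_k\ge t_kg(\bar x^k)$.

Let $z_i$ be the result of Step 4 if block $i$ is drawn, and let $\mathbb E_k$ average over that draw. Since $q_i^k\lambda_i^k=d_k$,
$$\mathbb E_k\Gamma_{k+1}=\Gamma_k+d_kg(z).\tag{8}$$

Put $\psi_k=f+h_{\gamma/t_k}\circ A$ and $v=\nabla\psi_{k+1}(\hat x^k)$. The block constants of $\psi_{k+1}$ are $t_{k+1}b_i(t_{k+1})^2$, and $d_kb_i(t_{k+1})\le q_i^k$. The block descent inequality gives
$$t_{k+1}\mathbb E_k\psi_{k+1}(\bar x^{k+1})\le t_{k+1}\psi_{k+1}(\hat x^k)+d_k\langle v,z-\tilde x^k\rangle+\sum_i\frac{q_i^k}2\|z_i-\tilde x_i^k\|^2.\tag{9}$$
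Strong convexity of the proximal subproblems gives
$$d_k\big(\langle v,z-x^\star\rangle+g(z)-g(x^\star)\big)+\sum_i\frac{q_i^k}2\|z_i-\tilde x_i^k\|^2\le\tfrac12\|\tilde x^k-x^\star\|^2-\tfrac12\mathbb E_k\|\tilde x^{k+1}-x^\star\|^2.\tag{10}$$

Consider the affine function
$$\mathcal L(x)=f(\hat x^k)+\langle\nabla f(\hat x^k),x-\hat x^k\rangle+\langle Ax,y^k\rangle-h^*(y^k).$$
Since $t_{k+1}\hat x^k=t_k\bar x^k+d_k\tilde x^k$,
$$\begin{aligned}t_{k+1}\psi_{k+1}(\hat x^k)+d_k\langle v,x^\star-\tilde x^k\rangle&=t_k\mathcal L(\bar x^k)-\tfrac\gamma2\|y^k\|^2+d_k\mathcal L(x^\star)\\&\le t_k\psi_k(\bar x^k)+d_k\big(f(x^\star)+h(Ax^\star)\big).\end{aligned}\tag{11}$$
Combining (8)–(11) shows that $t_k(\psi_k(\bar x^k)-F^\star)+\Gamma_k+\frac12\|\tilde x^k-x^\star\|^2$ is nonincreasing in expectation. Hence
$$\mathbb E[F(\bar x^K)-F^\star]\le\frac{t_0\Delta+(R^2+\gamma D^2)/2}{t_K}=\frac{\varepsilon T'}{t_K},\qquad\text{where } T'=T+\frac1{\phi(T)}.$$

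It remains to show $t_K\ge T'$. As $\bar\phi$ decreases, Step 1 gives $K\le\int_{t_0}^{t_K}\bar\phi$. Rescaling $t$ by $R^2$ gives $T\phi(T)\le\int_0^T\phi=R\Theta$. Therefore
$$\int_{t_0}^{T'}\bar\phi\le R\Theta+1+\frac1\rho\log\frac{T'}{t_0},\qquad \frac{T'}{t_0}\le\frac{(R\Theta+1)\Delta}\varepsilon,$$
and the stated number of iterations suffices.

Finally, the moving rule is a Lipschitz function of $t/\gamma\in[0,\infty)$, because all $L_i$ are positive. Each iteration changes $t/\gamma$ by at most $1/(a_1\sqrt\gamma)=\mathcal O(1/R)$. $\square$

### B.2 The proof of Corollary 3.4

At the minimizer in Lemma A.1, define $\theta>0$ by $\sinh^2\theta=a^2T/(L\gamma)$. Integration gives
$$\Theta^\star=n\sqrt{LT}\,(\cosh\theta+\theta/\sinh\theta),\qquad \varepsilon\Theta^\star=\phi(T)=n\sqrt{L/T}\cosh\theta.$$
Dividing these equations and using $\gamma D^2=2\varepsilon T-1$ gives the stated equation for $\theta$. Its left side, $\tanh\theta\,(\sinh\theta\cosh\theta-\theta)$, is strictly increasing.

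Multiplying them gives $\varepsilon(\Theta^\star)^2=n^2L(\cosh^2\theta+\theta\coth\theta)$. This is (3), since $\tanh\theta+\coth\theta=2\coth2\theta$. $\square$

## C Lower bounds

### C.1 The proofs of Theorems 3.2 and 3.3

For Theorem 3.2, apply Lemma A.2 to the frozen rule $\bar q$, with any $\delta'$. For Theorem 3.3, apply it to the moving rule with $\delta'\le\delta^2/(Mn^2)$. The resulting stages do not depend on $R$. We take $R$ large and choose $N$ last.

**Step 1: The instance.** Stage $s$ has its own variable $x^s$, indexed by a tree over $I_s$. Define $V_s$ and $H_s$ as in Lemma A.5, with
$$\ell_s=\lfloor(1-\delta)^3\sqrt\vartheta\,l_sR\rfloor,\quad \Lambda_s=(1-\delta)\vartheta L_{I_s},\quad \mu_s=\sqrt{\frac{2\Lambda_su_s}{\ell_s}},\quad \kappa_s=a_{I_s}\sqrt{\frac{\vartheta v_s}{\ell_s}}.$$
Thus $\mu_s,\kappa_s=\mathcal O(R^{-1/2})$. Add a scalar variable $x^{r+1}$ to block 1, and an unused coordinate to any empty block.

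Let $Ax$ list the entries of $\sqrt\vartheta\,a_{I_s}Bx^s$ on levels $1,\dots,\ell_s-1$, for all $s\le r$. Lemma A.3(a) gives $\|A_i\|\le a_i$. Let $y^\star$ equal $\sqrt{v_s/\ell_s}$ on the rows of stage $s$. By (4) and (6),
$$\|y^\star\|\le D,\qquad \sum_{s\le r}H_s(x^s)=-\langle y^\star,Ax\rangle.\tag{12}$$

Put $W=\delta\varepsilon/(3r+3)$ and $G=R^{-1/4}$. Define levels by $c_{r+1}=\varepsilon+2W$ and $c_s=c_{s+1}+u_s+3W$. Then $c_s+W\le(1+\delta)C_s$ for $s\le r$. For $X\in\mathbb R^{p\times N}$ and $x=X\mathsf e$, define the pieces
$$\begin{aligned}P_0&=3G\big(\sqrt{1+\|X\|^2}-\sqrt{1+R^2}\big)-W,\\ P_s&=c_s+\textstyle\sum_{j<s}H_j(x^j)+V_s(x^s)\qquad(1\le s\le r),\\ P_{r+1}&=c_{r+1}+\textstyle\sum_{j\le r}H_j(x^j)-Gx^{r+1},\\ P_{r+2}&=\textstyle\sum_{j\le r}H_j(x^j).\end{aligned}$$
The model problem has $g=0$, $c=0$ and
$$f(X)=\max_{\alpha\ge0,\ \sum_s\alpha_s=1}\Big\{\sum_{s=0}^{r+2}\alpha_sP_s(X)+\frac W2(1-\|\alpha\|^2)\Big\}.$$
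The maximizing $\alpha$ is the projection of $P/W$ onto the simplex. Hence $f$ is convex, $f\ge\max_sP_s$, $\nabla f=\sum_s\alpha_s\nabla P_s$, and
$$\alpha_j=0\quad\text{whenever }P_j\le P_s-W\text{ for some }s.\tag{13}$$

**Step 2: The instance lies in the class.** For large $R$, the pieces $P_1,\dots,P_{r+2}$ are $2G$-Lipschitz. The piece $P_0$ and its gradient are $3G$-Lipschitz. Thus $\alpha$ is $3G(r+3)/W$-Lipschitz as a map into $\ell_1$. The $i$-th block constant of $f$ is at most
$$\max\{(1-\delta)L_i,3G\}+9(r+3)G^2/W,$$
which is at most $L_i$ for large $R$.

Define $x^\star$ by
$$x^{\star s}=\frac{c_s+W}{(1-\delta)(\mu_s+\kappa_s)}\,\mathbf 1\quad(s\le r),\qquad x^{\star\,r+1}=\frac{c_{r+1}+W}G,$$
with unused coordinates zero, and let $X^\star=x^\star\mathsf e^\top$. In stage $s$ we have $\|\mathbf 1\|^2=\ell_s$, so (4) gives
$$\|X^\star\|^2\le(1-\delta^2)^3R^2+\mathcal O(\sqrt R)\le R^2.$$

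At $X^\star$ we have $AX^\star=0$ and $P_{r+2}=0$. All other pieces are at most $-W$, using Lemma A.5(b) for $1\le s\le r$. Thus $F(X^\star)=0$ by (13). By (12), $F(X)\ge P_{r+2}+D\|Ax\|\ge0$ everywhere, so $X^\star$ is a minimizer. Also $F(0)\le c_1+W=:\Delta$, which does not depend on $R$.

**Step 3: The windows.** Assign consecutive windows to the stages, of lengths $\lfloor(1-\delta)\ell_s/\sigma_s\rfloor$. If the method stops earlier, continue drawing from its last distribution.

For frozen sampling, take $\sigma_s=q(I_s)/|I_s|$. Then $l_s/\sigma_s=\Phi$ in each round.

For slow sampling, let $\tilde q$ be the distribution at the start of the round, and take $\sigma_s=(\tilde q(I_s)+\delta/n)/|I_s|\ge\delta/n^2$. By Lemma A.2(b), the round lasts at most $nR\Phi/\delta$ iterations. During this time the distribution moves by at most $Mn\Phi/\delta\le\delta/n$. Hence $q^k(I_s)\le\sigma_s|I_s|$ throughout the round. By Cauchy–Schwarz, the sum over the round satisfies
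$$\sum\frac{l_s}{\sigma_s}\ge\frac{(\sum\sqrt{|I_s|l_s})^2}{\sum|I_s|\sigma_s}\ge\frac\Phi{1+\delta}.$$

In both cases the windows cover at least
$$(1-\delta)^6\sqrt\vartheta\,R\Theta-\mathcal O(1)\tag{14}$$
iterations. Assume that $K$ is at most this number. By Lemma A.4(a) and Markov's inequality, all $r$ windows have leak at most $\delta$, with probability tending to one as $R\to\infty$. We work on this event.

**Step 4: Later stages stay hidden.** For $k$ in window $s$, let $E^k$ be spanned by all coordinates of earlier stages and the coordinates of stage $s$ in $S_k$. Lemma A.3(b,c) gives condition (i) of Lemma A.6.

For $x\in E^k$ and large $R$, Lemma A.5(c) gives $V_s(x^s)\ge H_s(x^s)-u_s-W$. For later stages, $x^j=0$ and $V_j(0)\le0$. Therefore
$$P_s\ge c_{s+1}+2W+\sum_{j\le s}H_j(x^j)\ge P_{s'}+2W\qquad\text{for all }s'>s.\tag{15}$$

The piece $P_0$ grows faster than the others. So there is $R_1$, independent of $N$, such that $\|X\|\ge R_1$ implies $P_0\ge W+\max\{\varepsilon,P_1,\dots,P_{r+2}\}$. For such $X$, the gradient of $f$ is a multiple of $X$, and condition (ii) holds.

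Choose $\zeta>0$, independent of $N$, so small that moving $x$ by at most $\zeta R_1$ has two effects at most: each of $P_1,\dots,P_{r+2}$ and $Gx^{r+1}$ changes by no more than $W/2$, and each entry of each $x^s$ changes by no more than $1/(2\ell_s)$.

Now suppose $\|X\|\le R_1$ and $\mathrm{dist}(x,E^k)\le\zeta\|X\|$. By (13) and (15), only $P_0,\dots,P_s$ contribute to $\nabla f$. The gradient of $P_0$ is a multiple of $X$. By Lemma A.5(d), the other gradients are supported on earlier stages and on $S_k\cup\partial S_k$, in the first column. Lemma A.3(c) now gives (ii).

**Step 5: The output.** Take $N$ large and apply Lemma A.6. No $E^k$ contains the coordinate $x^{r+1}$. If the output has $\|X\|\le R_1$, then $G|x^{r+1}|\le W$, and (12) gives
$$F(X)\ge P_{r+1}+D\|Ax\|\ge\varepsilon+W.$$
Otherwise $F(X)\ge P_0\ge\varepsilon+W$.

These conclusions hold with probability tending to one, and $W$ does not depend on $R$. The expected error therefore exceeds $\varepsilon$ for large $R$. By averaging, it does so for some fixed choice of rotations. Replacing $\delta$ by $\delta/7$ in (14) proves both theorems. $\square$

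### C.2 The proof of Theorem 3.5

Take $\sigma=1/n$ for slow sampling and $\sigma=2/n$ for unrestricted sampling. Use one tree over $[n]$, of depth $\ell=\lceil K\sigma/(1-\delta)\rceil$. Let $A$ consist of the rows of $\sqrt\vartheta\,aB$ on levels $0,\dots,\ell-1$. Set
$$x^\star=R\ell^{-1/2}\mathbf 1,\qquad c=Ax^\star=-\sqrt\vartheta\,aR\ell^{-1/2}\mathbf 1_0.$$
In the model problem, let $f=0$ and let $g_i$ be the indicator of $\{\|X_i\|\le R\}$. Then $x^\star\mathsf e^\top$ is a minimizer of norm $R$, with $F^\star=0$. For large $K$ we also have $F(0)=D\|c\|\le\Delta$.

Treat the whole run as one window, with final subtree $S$. Apply Lemma A.4, and then Lemma A.6 with $\zeta=1/\ell$ and $E^k$ spanned by the coordinates in $S_k$. With probability tending to one, $\mathrm{leak}(S)\le\ell^{-2}$, and the part of $x=X\mathsf e$ outside $S$ has norm at most $\|X\|/\ell$. We may assume $\|X\|\le\sqrt nR$, since otherwise $F(X)=\infty$.

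Let $S'$ be $S$ without its words of length $\ell$. Then $\|\mathbf 1_{S'}\|\le\sqrt\ell$. Each path from the root meets $\partial S'$ once, so $\|\mathbf 1_{\partial S'}\|=1$. Every word of $\partial S'$ lies either outside $S$ or on level $\ell$ of $S$. Hence $|\langle\mathbf 1_{\partial S'},x\rangle|\le2\sqrt nR/\ell$. By (6),
$$F(X)\ge\frac{D\langle\mathbf 1_{S'},Ax-c\rangle}{\sqrt\ell}=\frac{\sqrt\vartheta\,aD}{\sqrt\ell}\Big(\frac R{\sqrt\ell}-\langle\mathbf 1_{\partial S'},x\rangle\Big)\ge(1-o(1))\frac{\sqrt\vartheta\,aRD}{\ell}.$$
Fixing the rotations by averaging and replacing $\delta$ by $\delta/2$ gives the error bound for both kinds of sampling.

Finally, for unrestricted sampling in Theorem 3.3, repeat Section C.1 with the uniform frozen rule. Take $\sigma_s=2/n$ in Step 3 and use Lemma A.4(b). This halves (14) and leaves the other steps unchanged. $\square$
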